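# Subdata Selection for High-Confidence Discrimination of Normal Linear Models: The Worst-Case Price of Ignoring the Responses Is of Order $(\log p)^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract** Yu and Wang (2022) proved that BIC, applied to the $r$ rows of largest leverage, is selection consistent if the number $p$ of covariates is fixed, the covariate matrix is well conditioned, and the smallest nonzero coefficient is large enough. We study how small that coefficient can be, for all-subsets selection with normal errors and an arbitrary full-rank covariate matrix. For $r\ge 2p$ and error probability $\delta\le\min(1/4,1/p)$, a deterministic rule is optimal, up to an absolute constant, among all rules that choose rows from the covariates alone. Our main result is that, in this range, choosing rows sequentially from the observed responses lowers the detectable signal by at most a factor of order $(\log p)^{2/3}$. The exponent is exact. When $r\ge 24p\log p$ and $\log(1/\delta)\ge(\log p)^4$, a three-stage rule that knows the noise and signal levels gains this factor on an explicit design. For $r\ge6p$ and $\log(1/\delta)\ge p^2$, we also determine the best sequential signal level for every design up to an absolute constant, with the budget imposed in expectation.

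**Keywords** Discrimination design · Measurement constraints · Minimax lower bound · Selection consistency · Sequential design

**Mathematics Subject Classification (2020)** 62K05 · 62J05 · 62L05

## 1 Introduction

When covariates are available for many units but only a few responses can be measured, the choice of units limits which effects can be found. An analyst who wants to identify the active variables therefore needs to know the weakest signal that a given budget can detect. It also matters whether the units can be chosen in advance, or whether early responses should guide later choices.

Most work on choosing subdata concerns estimation in a given model. Examples are leverage sampling (Ma et al., 2015), information-based selection (Wang et al., 2019), and the rounding of optimal approximate designs (Wang et al., 2017; Allen-Zhu et al., 2021; Yang et al., 2026). Singh and Stufken (2023) combine subdata selection with variable screening. The limits of variable selection have been studied mainly for data that the analyst does not choose; see Wainwright (2009), Butucea et al. (2018), Roy et al. (2023), and Gao and Aragam (2025).

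The closest earlier result is Theorem 3 of Yu and Wang (2022). Let $X$ be the $n\times p$ covariate matrix, $H_r$ the sum of its $r$ largest leverage scores, and $\beta_{\min}$ the smallest absolute nonzero coefficient. They assume that $p$ is fixed, that $n^{-1}X^{\mathrm T}X$ has a positive definite limit, and that the variance estimates do not degenerate. They show that BIC on their leverage subdata is consistent if
$$nH_r\beta_{\min}^2/\log r\to\infty. \tag{1}$$
Their algorithm keeps adding rows until a condition number is small, so it can exceed the intended budget. They give no lower bound, and they leave growing $p$ as an open problem.

Sequential design for discrimination goes back to Chernoff (1959). Its benefits and limits for sparse signals have been studied for coordinatewise or freely chosen measurements (Arias-Castro et al., 2013; Castro, 2014; Malloy and Nowak, 2014). For general sets of measurements, Ochoa Rivera and Tewari (2024) study thresholding. Maiti et al. (2026) compare adaptive and non-adaptive designs for finding a nearly best arm, and exhibit a polynomial gain from adaptivity. In these last two problems the parameter is unrestricted. Under a condition on $\beta_{\min}$, every competing coefficient vector must avoid small nonzero values in all coordinates at once. A sequential rule can exploit this restriction, and a lower bound has to respect it.

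This work considers normal errors, all $2^p$ candidate models, any full-rank $X$, and an error probability $\delta\le1/4$. We replace (1) by the finite-sample condition
$$\beta_{\min}\ge C\sigma\tau_r\sqrt{\log(p/\delta)},$$
where $\sigma$ is the error standard deviation and $\tau_r^2$ is the value of a convex design problem. For every $r\ge2p$, this condition suffices with exactly $r$ rows. For $\delta\le1/p$, it is also necessary, up to a constant, for rules that ignore the responses. This part uses standard tools.

The main contribution is the comparison with all sequential rules. For $r\ge2p$ and $\delta\le1/p$, they gain at most a factor $C(\log p)^{2/3}$ on any design. For $r\ge24p\log p$ and $\log(1/\delta)\ge(\log p)^4$, they gain a factor of this order on some designs. For $r\ge6p$ and $\log(1/\delta)\ge p^2$, we also identify the sequential limit of each design up to a constant, with the budget imposed in expectation. All these conditions eventually hold in the regime of (1), with $p$ fixed, $r\to\infty$ and $\delta=1/r$.

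Section 2 defines the problem. Section 3 introduces two design criteria and compares them. Section 4 gives the selection guarantees and lower bounds. Section 5 shows that the exponent $2/3$ is attained, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2 Preliminaries

Let
$$y_i=x_i^{\mathrm T}\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{2}$$
with independent $N(0,\sigma^2)$ errors. The matrix $X$ with rows $x_i^{\mathrm T}$ is known and has rank $p\ge2$. The true model is $S(\beta)=\{j:\beta_j\ne0\}$, and every subset of the variables is a candidate. For $a>0$, put
$$\mathcal B(a)=\{\beta\in\mathbb R^p:\ |\beta_j|\ge a\text{ for all }j\in S(\beta)\}.$$

A *sequential rule* observes responses one at a time, without repetition. Its choice of the next row, and its decision to stop, may depend on $X$, on the responses already seen, and on independent randomization. It ends with a set $\Gamma$ of rows and reports a model $\hat S$. The rule is *response-free* if its choice of $\Gamma$ does not depend on the responses. Uniform sampling, leverage sampling and the algorithm of Yu and Wang (2022) are response-free.

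Fix an integer $r$ with $p<r\le n$ and a number $\delta\in(0,1/4]$. A rule *detects level $a$* if
$$E_\beta|\Gamma|\le r\quad\text{and}\quad P_\beta\{\hat S\ne S(\beta)\}\le\delta\qquad\text{for all }\beta\in\mathcal B(a).$$
Let $a_{\rm seq}$ be the infimum of the levels detected by sequential rules, and $a_{\rm free}$ the infimum for response-free rules. Thus $a_{\rm seq}\le a_{\rm free}$. In these definitions a rule may know $a$ and $\sigma$.

We use the notation
$$\mathcal W_r=\Big\{w\in[0,1]^n:\sum_iw_i\le r\Big\},\qquad M(w)=\sum_iw_ix_ix_i^{\mathrm T},\qquad M_\Gamma=\sum_{i\in\Gamma}x_ix_i^{\mathrm T},$$
and $\|v\|_M^2=v^{\mathrm T}Mv$. The least squares estimator on the rows $\Gamma$ is $\hat\beta_\Gamma$, the coordinate vectors are $e_j$, and $\preceq$ is the Loewner order. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Put $\ell=\log(1/\delta)$, and let $z_\delta$ be the upper $\delta$ quantile of $N(0,1)$. Then $c\sqrt\ell\le z_\delta\le\sqrt{2\ell}$.

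## 3 Motivation and Methodology

Rows chosen in advance must guard against an error in any coordinate. This suggests minimizing the largest coefficient variance, known as the MV criterion (Jacroux, 1983):
$$\tau_r^2=\min_{w\in\mathcal W_r}\ \max_j\ [M(w)^{-1}]_{jj}. \tag{3}$$
Singular matrices are assigned the value $\infty$.

A sequential rule can first estimate $\beta$ and then choose rows that separate this estimate from its rivals. Following Chernoff (1959), define $\rho_r$ by
$$\rho_r^{-2}=\inf_{\beta\in\mathcal B(1)}\ \sup_{w\in\mathcal W_r}\ \inf_{\substack{\beta'\in\mathcal B(1)\\ S(\beta')\ne S(\beta)}}\|\beta-\beta'\|_{M(w)}^2. \tag{4}$$
Here the design may depend on $\beta$. The following theorem limits the value of that freedom and is the central step of the paper.

**Theorem 1** *For every full-rank $X$ and every $p<r\le n$,*
$$c\,(\log p)^{-2/3}\,\tau_r\le\rho_r\le\tau_r .$$

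To prove the left inequality, we need a single vector $\beta$ that has a close rival under every design. Setting one coefficient to zero along its least informative direction also moves the correlated coefficients, and some of them may land in the forbidden interval $(0,1)$.

Informally, the construction splits the spectrum of a dual matrix into $K\asymp\log p$ bands. Each rival is produced by a perturbation of height about $m$ spread over many bands, plus a perturbation of height one in a single band. The second part keeps neighboring coefficients away from zero. In the hardest case, the two parts have squared costs $m^2$ and $K^2/m$, in units of $\tau_r^{-2}$. These balance at $m=K^{2/3}$.

To turn weights into rows, we use a version of the barrier method of Batson et al. (2012) with unit weights and no repetitions. Related rounding results are given by Allen-Zhu et al. (2021).

**Lemma 1** *Let $r>p$ and $\gamma=16(1-p/r)^{-3}$. For every $w\in\mathcal W_r$, a set $\Gamma$ with $|\Gamma|\le r$ and $M_\Gamma\succeq M(w)/\gamma$ can be found deterministically in $O(rnp^2)$ arithmetic operations.*

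In particular, $\gamma\le128$ when $r\ge2p$.

**Algorithm 1: Response-Free Selection**

*Input:* $X$, $r$, $\delta$, $\sigma$. *Output:* a set $\Gamma$ of $r$ rows and a model $\hat S$.

1. Find a minimizer $w^*$ of (3).
2. Apply Lemma 1 to $w^*$, and add arbitrary rows until $|\Gamma|=r$.
3. Observe the responses in $\Gamma$ and report
$$\hat S=\Big\{j:\ |\hat\beta_{\Gamma,j}|>\sigma z_{\delta/(2p)}\sqrt{[M_\Gamma^{-1}]_{jj}}\Big\}. \tag{5}$$

**Remark 1** Problem (3) is a semidefinite program. Solving it within a factor $1+\epsilon$ only multiplies $\gamma$ by $1+\epsilon$ in the guarantees below. Steps 1 and 2 cost more than ranking leverage scores, while Step 3 needs one regression and no search over models.

## 4 Selection Consistency and Parameter Estimation

We begin with response-free rules.

**Theorem 2** *Assume model (2), with $X$ of full rank, $p<r\le n$ and $\delta\le1/4$. Algorithm 1 detects every level $a\ge2\sigma\sqrt\gamma\,\tau_rz_{\delta/(2p)}$, and*
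$$2\sigma\tau_rz_\delta\le a_{\rm free}\le2\sigma\sqrt\gamma\,\tau_rz_{\delta/(2p)}. \tag{6}$$
*If $\sigma$ is unknown and $r\ge p+2$, replace it in (5) by $2\hat\sigma$, where $\hat\sigma^2$ is the residual mean square of the subdata regression on all covariates and a constant. The error probability is then at most $\delta+2e^{-(r-p-1)/4}$ for $a\ge8\sigma\sqrt\gamma\,\tau_rz_{\delta/(2p)}$.*

For $r\ge2p$ and $\delta\le1/p$, the two sides of (6) agree up to an absolute constant. The next theorem covers rules that use the responses.

**Theorem 3** *Under the assumptions of Theorem 2, the following hold.*

*(a) For every design,*
$$a_{\rm seq}\ge\sigma\rho_r\sqrt{\ell/2}\ge c\,\sigma\tau_r\sqrt\ell\,(\log p)^{-2/3}.$$

*(b) If $r\ge2p$ and $\delta\le1/p$, Algorithm 1 detects the level $C(\log p)^{2/3}a_{\rm seq}$.*

*(c) If $r\ge6p$ and $\ell\ge p^2$, then $a_{\rm seq}\le C\sigma\rho_r\sqrt\ell$. The bound is attained by a rule with at most three stages that knows $a$ and $\sigma$ and meets the budget in expectation.*

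For fixed $p$ and $r\ge2p$, these theorems give a necessary and sufficient condition for consistency, with no assumption on $X$ beyond full rank. Some sequence of sequential rules has error probability tending to zero uniformly on $\mathcal B(a_n)$ if and only if
$$a_n/(\sigma\tau_r)\to\infty .$$
When this holds, Algorithm 1 succeeds with $\delta$ tending to zero slowly enough.

We now relate this to (1). Let $U$ be a matrix whose columns form an orthonormal basis of the column space of $X$, and let $\kappa$ denote the condition number. The algorithm of Yu and Wang (2022) returns rows of largest leverage with $\kappa(U_\Gamma^{\mathrm T}U_\Gamma)\le T$. For a comparison at equal cost, let $r$ be the number of rows it actually returns.

**Corollary 1** *In addition to the assumptions of Theorem 2, suppose that the eigenvalues of $n^{-1}X^{\mathrm T}X$ lie in $[1/L,L]$, and that the $r$ rows of largest leverage satisfy $\kappa(U_\Gamma^{\mathrm T}U_\Gamma)\le T$. Then $\tau_r^2\le LTp/(nH_r)$ and*
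$$\frac{\sigma^2p\log(p/\delta)}{2L\,nH_r}\le a_{\rm seq}^2\le a_{\rm free}^2\le\frac{8LT\sigma^2p\log(2p/\delta)}{nH_r}.$$
*The upper bound is attained by applying (5) to those rows.*

Thus (1) implies the signal condition of Theorem 2 with $\delta=1/r$. For fixed $p$ and $\sigma$, the factor $\log r$ in (1) can be removed, and the remaining condition $nH_r\beta_{\min}^2\to\infty$ is necessary for uniform consistency. For growing $p$, leverage subdata remain optimal up to constants, even among sequential rules, as long as $L$ and $T$ are bounded.

For estimation, refit the model selected by Algorithm 1 on $\Gamma$. Under the signal condition of Theorem 2, the result equals the least squares estimator of the true model with probability at least $1-\delta$. Dropping regressors does not increase the remaining coefficient variances. Each coordinate of the latter estimator therefore has variance at most $\gamma\sigma^2\tau_r^2$.

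**Remark 2** Yu and Wang (2022) remove an intercept by centering the full data. The errors then have covariance at most $\sigma^2I$, and the residuals defining $\hat\sigma$ are unchanged. The guarantees for (5) hold in that setting as well. They also hold for any smaller candidate pool that contains $S(\beta)$.

## 5 A Design Attaining the Bound

Let $p\ge4$, $K=\lfloor\frac12\log_2p\rfloor$ and $q=2^K$. Let $X^\circ$ contain $r$ copies of each of the rows
$$\pm\frac{e_j-e_i}{\sqrt{j-i}}\quad(1\le i<j\le p),\qquad\qquad\pm\frac{e_j}{\sqrt q}\quad(1\le j\le p).$$
This describes $p$ sites on a line, where the variance of a comparison is proportional to the distance between the sites. Using $N(j-i)$ rows, we can estimate $\beta_j-\beta_i$ with variance $\sigma^2/N$. Using $Nq$ rows, we can estimate $\beta_j$ with the same variance. We call either operation a *measurement with precision $N$*.

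Put
$$m=\lceil K^{2/3}\rceil,\qquad N_1=\Big\lfloor\frac r{9Kp}\Big\rfloor,\qquad N_2=\Big\lfloor\frac r{24mp}\Big\rfloor,\qquad d_j=\gcd(j-1,q).$$
The $j$th *increment* is $\beta_j-\beta_{j-d_j}$ if $d_j<q$, and $\beta_j$ if $d_j=q$. Following the map $j\mapsto j-d_j$ writes each coefficient as a sum of at most $K+1$ increments.

**Algorithm 2: Three-Stage Selection for $X^\circ$**

*Input:* $r$ and the signal level $a$. *Output:* a model $\hat S$.

1. Measure every increment with precision $N_1$, and sum them to obtain estimates $\tilde\beta_j$. Declare $j$ active if $|\tilde\beta_j|>ma$. Divide $[-ma,ma]$ into $8m$ intervals of length $a/4$, and group the other indices by the interval containing $\tilde\beta_j$.
2. List each group in increasing order of index. For consecutive members $i<j$, measure $\beta_j-\beta_i$ with precision $N_2$. Cut the list between them if the estimate exceeds $3a/4$ in absolute value. Call the resulting pieces *segments*.
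3. If there are more than $8mq$ segments, stop and report any model. Otherwise measure one coefficient from each segment with precision $N_2$. Declare the whole segment active if the estimate exceeds $a/2$ in absolute value, and inactive otherwise.

The algorithm uses the fact that two coefficients differing by less than $a$ are both zero or both nonzero. This conclusion passes along a segment without any accumulation of measurement error.

**Theorem 4** *Assume model (2) with $X=X^\circ$, $p\ge4$, $r\ge24p\log p$ and $\ell\ge(\log p)^4$. Then*
$$a_{\rm free}\ge c\,\sigma(\log p)\sqrt{p\ell/r}.$$
*Algorithm 2 never uses more than $r$ rows, and it detects every level*
$$a\ge C\sigma(\log p)^{1/3}\sqrt{p\ell/r}.$$

Theorems 3(b) and 4 together give the result in the title.

**Corollary 2** *For $p\ge4$, $r\ge24p\log p$ and $\log(1/\delta)\ge(\log p)^4$,*
$$c(\log p)^{2/3}\le\sup_X\frac{a_{\rm free}}{a_{\rm seq}}\le C(\log p)^{2/3},$$
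*where the supremum is over full-rank matrices with $p$ columns and at least $r$ rows. The same holds if all rules must satisfy $|\Gamma|\le r$ surely.*

The last assertion holds because Algorithms 1 and 2 respect the strict budget, while the lower bounds allow a budget in expectation.

## 6 Conclusion and remarks

For normal errors, $r\ge2p$ and $\delta\le\min(1/4,1/p)$, the criterion $\tau_r$ determines, up to a constant, the weakest signal detectable from rows chosen in advance. Sequential selection improves this by at most a factor of order $(\log p)^{2/3}$, and that order is attained in the range of Corollary 2. On the well-conditioned designs of Corollary 1 the gain is bounded.

Several cases remain open. For a fixed error probability and general designs, our bounds lose a further factor $\sqrt{\log p}$. The exponent $2/3$ is shown to be attained only for $\ell\ge(\log p)^4$. The general rule of Theorem 3(c) is not claimed to be computationally efficient. Finally, the lower bounds use models with many active variables, so a candidate pool restricted to sparse models may have different limits.

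## Appendix

### A Technical details

The proof of Theorem 1 rests on a geometric lemma. Its use of random selection and an $\ell_1$ estimate is in the spirit of Bourgain and Tzafriri (1987). We need the following case of the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). For a bounded set $\mathcal V\subset\mathbb R^N$ and independent uniform signs $\varsigma_i$,
$$E\sup_{v\in\mathcal V}\Big|\sum_i\varsigma_i|v_i|\Big|\le2E\sup_{v\in\mathcal V}\Big|\sum_i\varsigma_iv_i\Big|. \tag{A.1}$$

**Lemma 2** *Let $u_1,\dots,u_p\in\mathbb R^p$, and let $\mu$ be a probability vector with $\|u_j\|=1$ whenever $\mu_j>0$. Put $A=\sum_j\mu_ju_ju_j^{\mathrm T}$ and $K=\lceil\log_2(8p)\rceil$. There exist $b\in[1,\infty)^p$ and a finite nonempty set $\mathcal T\subset\mathbb R^p$ with the following properties.*

*(i) For each $\theta\in\mathcal T$, the vector $(b_j-u_j^{\mathrm T}\theta)_{j\le p}$ has one zero entry, and all its other entries are at least $1/2$.*

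*(ii) For every $G\succeq0$, we have $\min_{\theta\in\mathcal T}\|\theta\|_G^2\le CK^{4/3}\operatorname{tr}(AG)$.*

**Proof of Lemma 2.**

*Step 1: spectral bands.* Note that $\operatorname{tr}A=1$. For $0\le k<K$, let $P_k$ project onto the eigenspaces of $A$ with eigenvalues in $(2^{-k-1},2^{-k}]$, and let $Q_k=P_0+\dots+P_k$. For $\mu_j>0$, define
$$f_{jk}=\|P_ku_j\|^2,\qquad\bar f_{jk}=\sum_{h=0}^{K-1}2^{-|h-k|}f_{jh},\qquad\nu_{jk}=\mu_jf_{jk}.$$
We call $\nu_{jk}$ the mass of the pair $(j,k)$. The total mass is $\operatorname{tr}(AQ_{K-1})\ge1-p2^{-K}\ge7/8$.

Discard the following pairs:

- those with $\|Q_ku_j\|^2<1/4$, whose mass is at most $1/4$;
- those with $f_{jk}<\bar f_{jk}/12$, whose mass is at most $1/4$ because $\sum_k\bar f_{jk}\le3$;
- those with $f_{jk}<1/(8K)$, whose mass is at most $1/8$.

Mass at least $1/4$ remains. Classify the remaining pairs by the integer $t\ge0$ for which $2^t\le8Kf_{jk}<2^{t+1}$. Since $\sum_t2^{-t/2}<4$, some class $\mathcal A$ has mass $\eta\ge2^{-t/2}/16$. Put $\phi=2^t/(8K)$ for this class. Then
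$$\phi\eta^2\ge\frac1{2048K}, \tag{A.2}$$
and every $(j,k)\in\mathcal A$ satisfies
$$\phi\le f_{jk}<2\phi,\qquad\bar f_{jk}\le24\phi,\qquad\|Q_ku_j\|\ge1/2 .$$

*Step 2: perturbations.* Put $m=K^{-1/3}/\phi$ and $\Lambda=K^{1/3}/\phi$, so that $m\phi\le1$. For $\alpha=(j,k)\in\mathcal A$, define
$$g_\alpha=\frac{Q_ku_j}{\|Q_ku_j\|},\qquad s_\alpha=\frac{P_ku_j}{f_{jk}},\qquad\theta_\alpha=mg_\alpha+s_\alpha,\qquad b_\alpha=u_j^{\mathrm T}\theta_\alpha=m\|Q_ku_j\|+1.$$
For every $v\in\mathbb R^p$,
$$\sum_\alpha\nu_\alpha(g_\alpha^{\mathrm T}v)^2\le8\phi\sum_k\|Q_kv\|_A^2\le8\phi K\|v\|_A^2,$$
$$\sum_\alpha\nu_\alpha(s_\alpha^{\mathrm T}v)^2\le\phi^{-1}\sum_k\|P_kv\|_A^2\le\phi^{-1}\|v\|_A^2 .$$
Since $\phi Km^2=\Lambda$, it follows that
$$\sum_\alpha\nu_\alpha(\theta_\alpha^{\mathrm T}v)^2\le18\Lambda\|v\|_A^2. \tag{A.3}$$

Let $A^+$ be the pseudoinverse of $A$. We have
$$\|g_\alpha\|_{A^+}^2\le4\sum_{h\le k}2^{h+1}f_{jh}\le8\cdot2^k\bar f_{jk}\le192\,\phi\,2^k,\qquad\|s_\alpha\|_{A^+}^2\le2^{k+1}/\phi .$$
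Using $m\phi\le1$, we obtain
$$\|\theta_\alpha\|_{A^+}^2\le388\cdot2^k/\phi. \tag{A.4}$$

*Step 3: conflicts.* For distinct pairs in $\mathcal A$, say that $\alpha=(j,k)$ *blocks* $\alpha'=(i,l)$ if $l\ge k$ and at least one of the following holds:

- (B1) $i=j$;
- (B2) $b_{\alpha'}-u_i^{\mathrm T}\theta_\alpha<1/2$;
- (B3) $l>k$ and $b_\alpha-u_j^{\mathrm T}\theta_{\alpha'}<1/2$.

Fix $\alpha$. We bound the mass that it blocks in each way.

For (B1), evaluate $\mu_ju_ju_j^{\mathrm T}\preceq A$ at the vector $P_lu_j$. This gives $\nu_{jl}\le2^{-l}$, so the blocked mass is at most $\sum_{l>k}2^{-l}\le2^{-k}$.

For (B2), put $t_i=u_i^{\mathrm T}s_\alpha$. We have
$$u_i^{\mathrm T}g_\alpha\le\|Q_ku_i\|,\qquad\|Q_lu_i\|-\|Q_ku_i\|\ge\frac12\sum_{k<h\le l}f_{ih}.$$
Hence (B2) implies
$$t_i>\frac12+\frac m2\sum_{k<h\le l}f_{ih}.$$
Fix an $i$ for which (B2) holds for some $l$, and sum $f_{il}$ over all such $l$. The index $l=k$ contributes at most $2\phi$. The indices $l>k$ contribute at most $2t_i/m$, by the last display applied to the largest of them. Since $\phi\le1/m$ and $t_i>1/2$, the sum is at most $12t_i^2/m$. The blocked mass is therefore at most
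$$\frac{12}m\sum_i\mu_it_i^2=\frac{12}m\|s_\alpha\|_A^2\le\frac{12\cdot2^{-k}}{m\phi}=12K^{1/3}2^{-k}.$$

For (B3), put $v=(Q_{K-1}-Q_k)u_j$. Since $l>k$, we have $Q_ks_{\alpha'}=0$, and so
$$u_j^{\mathrm T}\theta_{\alpha'}\le m\|Q_ku_j\|+v^{\mathrm T}\theta_{\alpha'}.$$
Thus (B3) implies $v^{\mathrm T}\theta_{\alpha'}>1/2$. By (A.3), the blocked mass is at most
$$72\Lambda\|v\|_A^2\le72\Lambda\,2^{-k}\bar f_{jk}\le1728K^{1/3}2^{-k}.$$

In total, $\alpha$ blocks mass at most $\omega_\alpha/2$, where $\omega_\alpha=3500K^{1/3}2^{-k}$.

*Step 4: random selection.* Draw each $\alpha\in\mathcal A$ independently with probability $\pi_\alpha=\min(1,\nu_\alpha/\omega_\alpha)$. Put $W_\alpha=\nu_\alpha/\pi_\alpha$ if $\alpha$ is drawn, and $W_\alpha=0$ otherwise. Then $EW_\alpha=\nu_\alpha$ and $\operatorname{var}W_\alpha\le\nu_\alpha\omega_\alpha$.

Let $\mathcal K$ consist of the drawn pairs that are not blocked by any drawn pair, and put $Z=\sum_{\alpha\in\mathcal K}W_\alpha$. Independence and Step 3 give
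$$EZ\ge\eta-\sum_\alpha\pi_\alpha\omega_\alpha/2\ge\eta/2 .$$

Next put $\psi_\alpha=(A^+)^{1/2}\theta_\alpha$ and
$$V=\sup_{\|v\|\le1}\sum_{\alpha\in\mathcal A}W_\alpha|\psi_\alpha^{\mathrm T}v| .$$
By (A.3) and the Cauchy–Schwarz inequality, $\sum_\alpha\nu_\alpha|\psi_\alpha^{\mathrm T}v|\le\sqrt{18\Lambda}$ whenever $\|v\|\le1$. Let $(W'_\alpha)$ be an independent copy of $(W_\alpha)$. Symmetrization and (A.1) yield
$$EV\le\sqrt{18\Lambda}+2E\Big\|\sum_\alpha\varsigma_\alpha|W_\alpha-W_\alpha'|\psi_\alpha\Big\|\le\sqrt{18\Lambda}+2\Big(2\sum_\alpha\nu_\alpha\omega_\alpha\|\psi_\alpha\|^2\Big)^{1/2}.$$
By (A.4), $\omega_\alpha\|\psi_\alpha\|^2\le C\Lambda$. Hence $EV\le C_0\sqrt\Lambda$ for an absolute constant $C_0$.

It follows that $4C_0\sqrt\Lambda\,Z/\eta-V$ has positive expectation. Fix an outcome at which it is positive. At this outcome,
$$Z>0,\qquad V/Z\le4C_0\sqrt\Lambda/\eta. \tag{A.5}$$

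*Step 5: conclusion.* Let $\mathcal T=\{\theta_\alpha:\alpha\in\mathcal K\}$. By (B1), the pairs in $\mathcal K$ have distinct first coordinates. Put $b_j=b_\alpha$ if $\alpha=(j,k)\in\mathcal K$. For every other $j$, put $b_j=1+\max_{\theta\in\mathcal T}|u_j^{\mathrm T}\theta|$. No pair in $\mathcal K$ blocks another, which gives (i). For two pairs in the same band, this uses (B2) in both directions.

For (ii), let $v\sim N(0,A^{1/2}GA^{1/2})$. Each $\theta_\alpha$ lies in the range of $A$, so $E|\psi_\alpha^{\mathrm T}v|=\sqrt{2/\pi}\,\|\theta_\alpha\|_G$. Taking expectations over $v$ in $\sum_{\alpha\in\mathcal K}W_\alpha|\psi_\alpha^{\mathrm T}v|\le V\|v\|$ gives
$$\sqrt{2/\pi}\;Z\min_{\theta\in\mathcal T}\|\theta\|_G\le V\sqrt{\operatorname{tr}(AG)}.$$
Now apply (A.5), and note that $\Lambda/\eta^2\le2048K^{4/3}$ by (A.2). □

**Proof of Theorem 1.** Let $w^*$ minimize (3), and put $\Sigma=M(w^*)^{-1}$. Two vectors in $\mathcal B(1)$ with different supports differ by at least one in some coordinate. Since $v_j^2\le\Sigma_{jj}\|v\|_{M(w^*)}^2$, taking $w=w^*$ in (4) gives $\rho_r\le\tau_r$.

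For the other inequality, we start with the usual equivalence argument of optimal design (Pukelsheim, 2006). Let $J=\{j:\Sigma_{jj}=\tau_r^2\}$. For $j\in J$, the derivative of $[M(\cdot)^{-1}]_{jj}$ at $w^*$ in the direction $w-w^*$ is
$$\tau_r^2-e_j^{\mathrm T}\Sigma M(w)\Sigma e_j .$$
By optimality, the maximum of these derivatives over $J$ is nonnegative for every $w\in\mathcal W_r$. They are affine in $w$, so the minimax theorem gives a probability vector $\mu$ on $J$ such that
$$\sum_j\mu_je_j^{\mathrm T}\Sigma M(w)\Sigma e_j\le\tau_r^2\qquad\text{for all }w\in\mathcal W_r .$$

Apply Lemma 2 with this $\mu$ and $u_j=\Sigma^{1/2}e_j/\tau_r$. Put $G(w)=\Sigma^{1/2}M(w)\Sigma^{1/2}$. The last display says that $\operatorname{tr}\{AG(w)\}\le1$. Define
$$\beta=2b,\qquad\beta^\theta=2\big(b-\Sigma^{1/2}\theta/\tau_r\big)\quad(\theta\in\mathcal T).$$
By (i), these vectors belong to $\mathcal B(1)$, and $S(\beta^\theta)\ne S(\beta)$. By (ii), every $w\in\mathcal W_r$ satisfies
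$$\min_{\theta\in\mathcal T}\|\beta-\beta^\theta\|_{M(w)}^2=\frac4{\tau_r^2}\min_{\theta\in\mathcal T}\|\theta\|_{G(w)}^2\le\frac{C(\log p)^{4/3}}{\tau_r^2}.$$
The vector $\beta$ does not depend on $w$, so the right side bounds $\rho_r^{-2}$. □

**Proof of Lemma 1.** We use only rows with $w_i>0$ and work in their span. A smaller dimension only improves the bound, so after a linear transformation we may assume $M(w)=I_p$. Put
$$\alpha=\frac{1+p/r}2,\qquad\zeta=\frac{(1-\alpha)^2}2,\qquad h=\frac\zeta r,\qquad\varphi=\frac\alpha h,\qquad l_t=th-\frac p\varphi .$$
For $t=0,\dots,r$, we construct sets $\Gamma_t$ such that
$$|\Gamma_t|\le t,\qquad M_{\Gamma_t}\succ l_tI,\qquad\Phi_t:=\operatorname{tr}(M_{\Gamma_t}-l_tI)^{-1}\le\varphi .$$
The empty set works for $t=0$.

Given $\Gamma_t$ with $t<r$, let $\xi_k$ be the eigenvalues of $(M_{\Gamma_t}-l_tI)^{-1}$. Since $h\sum_k\xi_k\le\alpha<1$, the matrix $B=(M_{\Gamma_t}-l_{t+1}I)^{-1}$ is positive definite, with eigenvalues $\xi_k'=\xi_k/(1-h\xi_k)$. If $\operatorname{tr}B\le\varphi$, take $\Gamma_{t+1}=\Gamma_t$.

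Otherwise put $\Delta=\operatorname{tr}B-\Phi_t=h\sum_k\xi_k\xi_k'$. Then $h\Delta\le\alpha^2/(1-\alpha)$, and the Cauchy–Schwarz inequality gives
$$\operatorname{tr}B^2=\Delta/h+h\sum_k\xi_k\xi_k'^2\ge\Delta/h+\Delta^2 .$$
Also $\zeta(2+h\Delta)\le2\zeta/(1-\alpha)=1-\alpha$, which rearranges to $(1-\zeta)(1/h+\Delta)\ge r+\varphi+\Delta$. Hence
$$(1-\zeta)\operatorname{tr}B^2\ge\Delta(r+\operatorname{tr}B).$$
Finally, $\operatorname{tr}B>\varphi$ implies $\operatorname{tr}B\le(p/\varphi)\operatorname{tr}B^2$. Using $w_i\le1$, we obtain
$$\begin{aligned}\sum_{i\notin\Gamma_t}w_ix_i^{\mathrm T}B^2x_i&\ge(1-l_{t+1})\operatorname{tr}B^2-\operatorname{tr}B\\&\ge(1-\zeta)\operatorname{tr}B^2\\&\ge\Delta\sum_{i\notin\Gamma_t}w_i(1+x_i^{\mathrm T}Bx_i).\end{aligned}$$
The left side is positive. So some $i\notin\Gamma_t$ with $w_i>0$ satisfies $x_i^{\mathrm T}B^2x_i\ge\Delta(1+x_i^{\mathrm T}Bx_i)$. By the Sherman–Morrison formula, adding this row gives $\Phi_{t+1}\le\Phi_t$.

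At the end, $l_r=\zeta\{1-p/(r\alpha)\}\ge(1-p/r)^3/16$. Each step takes $O(np^2)$ operations. □

**Proof of Theorem 2.** Put $s_j^2=[M_\Gamma^{-1}]_{jj}$. Lemma 1 gives $s_j^2\le\gamma\tau_r^2$. With probability at least $1-\delta$,
$$|\hat\beta_{\Gamma,j}-\beta_j|<\sigma s_jz_{\delta/(2p)}\qquad\text{for all }j .$$
On this event, (5) equals $S(\beta)$ under the stated signal condition. For unknown variance, the chi-squared Chernoff bound gives $\sigma\le2\hat\sigma\le4\sigma$ outside an event of probability $2e^{-(r-p-1)/4}$. The same argument then applies with the larger signal level.

For the lower bound, let $w\in\mathcal W_r$ be the inclusion probabilities of a response-free rule that detects level $a$. There are an index $j$ and a vector $v$ with
$$v_j=\|v\|_\infty=1,\qquad\|v\|_{M(w)}\le1/\tau_r .$$
If $M(w)$ is singular, take a suitably scaled null vector. Otherwise take $v=M(w)^{-1}e_j/[M(w)^{-1}]_{jj}$, where $j$ maximizes the denominator.

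The vectors $\beta=2a(\mathbf 1-e_j)$ and $\beta+av$ lie in $\mathcal B(a)$ and have different supports. Given $\Gamma$, the average of the two error probabilities is at least $\bar\Phi\{a\|v\|_{M_\Gamma}/(2\sigma)\}$, where $\bar\Phi$ is the standard normal tail. The function $t\mapsto\bar\Phi(\sqrt t)$ is convex and decreasing. Jensen's inequality therefore gives $\delta\ge\bar\Phi\{a/(2\sigma\tau_r)\}$. □

**Proof of Theorem 3.**

*(a)* We use the standard change of measure for sequential experiments (Chernoff, 1959; Kaufmann et al., 2016). Consider a rule that detects level $a$. For $\beta\in\mathcal B(a)$, the vector $w^\beta$ with entries $P_\beta(i\in\Gamma)$ belongs to $\mathcal W_r$. By the chain rule, the Kullback–Leibler divergence between the laws of the observed record under $\beta$ and $\beta'$ is $\|\beta-\beta'\|_{M(w^\beta)}^2/(2\sigma^2)$. Since $P_\beta\{\hat S=S(\beta)\}\ge3/4$, data processing gives
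$$\frac{\|\beta-\beta'\|_{M(w^\beta)}^2}{2\sigma^2}\ge\frac34\log\frac1{P_{\beta'}\{\hat S=S(\beta)\}}-\log2. \tag{A.6}$$
If $\beta'\in\mathcal B(a)$ has a different support, the right side is at least $\ell/4$. By (4), $a^2\rho_r^{-2}\ge\sigma^2\ell/2$. Theorem 1 gives the second inequality.

*(b)* Here $\gamma\le128$ and $z_{\delta/(2p)}\le C\sqrt\ell$. Combine Theorem 2 with (a).

*(c)* The rule estimates first and verifies afterwards, as in Chernoff (1959) and Karnin (2016).

We first construct two fixed sets of rows. For $r\le k\le n$, let $w^k$ maximize $\det M(w)$ over $\mathcal W_k$, with total weight $k$. Put $h_i=x_i^{\mathrm T}M(w^k)^{-1}x_i$. If $w_i^k<1$ and $w_j^k>0$, optimality forces $h_i\le h_j$. Since $\sum_jw_j^kh_j=p$, every row with $w_i^k<1$ has $h_i\le p/k$. Treating the rows of weight one separately and using $x_ix_i^{\mathrm T}\preceq h_iM(w^k)$ for the others, we get
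$$M(w)\preceq(1+pr/k)M(w^k)\qquad\text{for all }w\in\mathcal W_r. \tag{A.7}$$

We have $\lfloor r/3\rfloor\ge\max(2p,r/4)$. So Lemma 1, applied to $w/4$, rounds any $w\in\mathcal W_r$ to at most $r/3$ rows with information matrix at least $M(w)/512$. Rounding $w^r$ in this way gives a set $\Gamma_1$. Let $\Gamma_3$ be all rows if $n\le pr$, and otherwise the result of applying Lemma 1 to $w^{pr}$ with budget $pr$. By (A.7),
$$M(w)\preceq1024p\,M_{\Gamma_1},\qquad M(w)\preceq256M_{\Gamma_3}\qquad\text{for all }w\in\mathcal W_r. \tag{A.8}$$

Let $R^2=D\sigma^2\ell$ for a large absolute constant $D$, and suppose that $a>96\rho_rR$. The rule is as follows.

1. Observe $\Gamma_1$. Let $\tilde\beta$ be a point of the closed set $\mathcal B(a)$ nearest to $\hat\beta_{\Gamma_1}$ in the $M_{\Gamma_1}$ norm.
2. By (4) and rounding, some set $\Gamma_2$ of at most $r/3$ rows satisfies $\|\tilde\beta-\beta'\|_{M_{\Gamma_2}}\ge a/(32\rho_r)$ for all $\beta'\in\mathcal B(a)$ with $S(\beta')\ne S(\tilde\beta)$. Take the first such set in a fixed order, and observe the new rows of $\Gamma'=\Gamma_1\cup\Gamma_2$. If $\|\hat\beta_{\Gamma'}-\tilde\beta\|_{M_{\Gamma'}}\le2R$, report $S(\tilde\beta)$.
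3. Otherwise observe the remaining rows of $\Gamma_3$. Report the support of a point of $\mathcal B(a)$ nearest to $\hat\beta_{\Gamma_3}$ in the $M_{\Gamma_3}$ norm.

Define the events
$$E_1=\{\|\tilde\beta-\beta\|_{M_{\Gamma'}}\le R\},\quad E_2=\{\|\hat\beta_{\Gamma'}-\beta\|_{M_{\Gamma'}}\le R\},\quad E_3=\{\|\hat\beta_{\Gamma_3}-\beta\|_{M_{\Gamma_3}}\le R\}.$$
By (A.8), the squared norm in $E_1$ is at most $4096p\sigma^2$ times a $\chi_p^2$ variable. The squared norm in $E_2$ is that of the projection of the errors onto the column space of $X_{\Gamma'}$. This space lies in the direct sum of the column spaces of $X_{\Gamma_1}$ and $X_{\Gamma'\setminus\Gamma_1}$. Conditioning on the first stage shows that this squared norm is stochastically at most $\sigma^2\chi_{2p}^2$. The squared norm in $E_3$ has law $\sigma^2\chi_p^2$, because $\Gamma_3$ is not random.

Now use $P(\chi_d^2>t)\le2^{d/2}e^{-t/4}$ and $\ell\ge p^2$. For $D$ large enough,
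$$P(E_2^c)+P(E_3^c)\le\delta,\qquad P(E_1^c)+P(E_2^c)\le\frac1{3p}.$$

On $E_2$, stopping at the second stage implies $\|\tilde\beta-\beta\|_{M_{\Gamma'}}\le3R<a/(32\rho_r)$, so the reported model is correct. On $E_3$, the point chosen at the third stage is within $2R$ of $\beta$ in the $M_{\Gamma_3}$ norm. By (4) and (A.8), points of $\mathcal B(a)$ with different supports are at least $a/(16\rho_r)$ apart in this norm, so that report is also correct. The third stage is not reached on $E_1\cap E_2$. Hence the expected number of rows is at most $2r/3+pr/(3p)=r$. □

**Proof of Corollary 1.** The matrix $U_\Gamma^{\mathrm T}U_\Gamma$ has trace $H_r$ and condition number at most $T$. Therefore
$$M_\Gamma\succeq\frac{H_r}{pT}X^{\mathrm T}X\succeq\frac{nH_r}{pLT}I .$$
This bounds $\tau_r$, and the first paragraph of the proof of Theorem 2 gives the upper bound on $a_{\rm free}$.

For the lower bound, $\|x_i\|^2$ is at most $nL$ times the $i$th leverage score. Thus $\operatorname{tr}M(w)\le nLH_r$ on $\mathcal W_r$. For $\beta\in\{0,a\}^p$, let $\beta^{(j)}$ be obtained by switching coordinate $j$. The average of $P_{\beta^{(j)}}\{\hat S=S(\beta)\}$ over $\beta$ and $j$ is at most $\delta/p$, since the $p$ neighbors of a vertex correspond to disjoint error events. Average (A.6) with $\beta'=\beta^{(j)}$ and apply Jensen's inequality to obtain
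$$\frac{a^2nLH_r}{2\sigma^2p}\ge\frac34\log\frac p\delta-\log2\ge\frac14\log\frac p\delta .\qquad\square$$

**Proof of Theorem 4.** Here $K$, $q$ and $m$ are as in Section 5. Thus $q^2\le p$, $K\le\log p\le3K$ and $m\le\min(K,2K^{2/3})$. The trace-norm bound and the dyadic first stage are familiar from the study of partial sums; see Matoušek et al. (2020) and Dwork et al. (2010), respectively.

*Response-free rules.* Divide the first $q\lfloor p/q\rfloor$ coordinates into consecutive blocks of length $q$. Let $B$ be block diagonal, zero on the leftover coordinates, with entries
$$\min(s,t)-\frac{st}{q+1},\qquad1\le s,t\le q,$$
in each block. The diagonal entry at position $s$ is at most $\min(s,q+1-s)$. For $i<j$ in the same block, $\|e_j-e_i\|_B^2\le j-i$. For any other $i<j$, it equals $B_{ii}+B_{jj}\le j-i+1$. Hence $x^{\mathrm T}Bx\le2$ for every row $x$ of $X^\circ$, and $\operatorname{tr}\{BM(w)\}\le2r$ on $\mathcal W_r$.

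Each block is the inverse of the tridiagonal matrix with diagonal $2$ and off-diagonal $-1$. Its eigenvalues are therefore $[2\sin\{\pi k/(2q+2)\}]^{-2}$ for $k=1,\dots,q$. Consequently,
$$\operatorname{tr}B^{1/2}\ge\Big\lfloor\frac pq\Big\rfloor\sum_{k=1}^q\frac{q+1}{\pi k}\ge\frac{p\log q}{2\pi}.$$
The Cauchy–Schwarz inequality gives $(\operatorname{tr}B^{1/2})^2\le\operatorname{tr}(M^{-1})\operatorname{tr}(BM)$ for $M\succ0$. Applied to the optimal matrix in (3), it yields
$$\tau_r^2\ge\frac{p(\log q)^2}{8\pi^2r}.$$
The lower bound on $a_{\rm free}$ now follows from (6).

*Budget of Algorithm 2.* Each of the $K$ values of $d_j$ below $q$ contributes at most $p$ to $\sum_jd_j$, and the value $q$ contributes at most $2p$. The first stage thus uses at most $N_1(K+2)p\le r/3$ rows. Within a group, the distances between consecutive members sum to less than $p$. So the second stage uses at most $8mpN_2\le r/3$ rows. The third uses at most $8mq^2N_2\le r/3$ rows. Since $X^\circ$ has $r$ copies of each row, fresh rows are always available.

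*Error probability.* Since $r\ge24pK$,
$$N_1\ge\frac r{18Kp},\qquad N_2\ge\frac r{96K^{2/3}p}.$$
Suppose that $a^2\ge D\sigma^2K^{2/3}p\ell/r$, with $D$ a large absolute constant. Call an increment *bad* if its first-stage error exceeds $a/(16K)$ in absolute value. Consider the following events:

- $F_1$: $|\tilde\beta_j-\beta_j|\le ma$ for all $j$;
- $F_2$: every measurement in the second and third stages has error at most $a/8$;
- $F_3$: fewer than $q/2$ increments are bad.

Each $\tilde\beta_j$ has variance at most $2K\sigma^2/N_1\le36K^2\sigma^2p/r$. Hence $P(F_1^c)\le2pe^{-cD\ell}$. There are at most $2p$ later measurements, and each has a centered normal error of variance $\sigma^2/N_2$ given the past. Hence $P(F_2^c)\le4pe^{-cD\ell}$.

The increments are bad independently, each with probability at most $2\exp(-cD\ell K^{-7/3})$. A union bound over sets of $q/2$ increments gives
$$P(F_3^c)\le\big\{2p\exp(-cD\ell K^{-7/3})\big\}^{q/2}.$$
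Since $\ell\ge K^4$, we have $\log(2p)\le4K\le4\ell K^{-7/3}$. Moreover, $qK^{-7/3}=2^KK^{-7/3}$ is bounded below by a positive constant. For $D$ large enough, the three events therefore hold together with probability at least $1-\delta$.

Assume that they do. The $k$th increment enters $\tilde\beta_j$ exactly when $j$ lies in the interval $I_k=\{k,\dots,k+d_k-1\}$. Let $i<j$ be consecutive members of a group, and suppose that no bad increment has an interval containing exactly one of them. Their first-stage errors then differ by at most $2(K+1)a/(16K)\le a/4$. Their estimates differ by at most $a/4$, so $|\beta_j-\beta_i|\le a/2$. By $F_2$, the list is not cut between them.

An interval separates at most two consecutive pairs of any group. By $F_3$, each group therefore has at most $q$ segments, and the third-stage measurements are made.

If the list is not cut between consecutive members $i$ and $j$, then $F_2$ gives $|\beta_j-\beta_i|\le7a/8<a$. Since $\beta\in\mathcal B(a)$, these coefficients are both zero or both nonzero. Each segment is thus entirely active or entirely inactive, and by $F_2$ the third stage classifies it correctly. By $F_1$, the indices declared active in the first stage are indeed active. Hence $\hat S=S(\beta)$. □

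## References

Allen-Zhu Z, Li Y, Singh A, Wang Y (2021) Near-optimal discrete optimization for experimental design: a regret minimization approach. Mathematical Programming 186:439–478

Arias-Castro E, Candès EJ, Davenport MA (2013) On the fundamental limits of adaptive sensing. IEEE Transactions on Information Theory 59:472–481

Batson J, Spielman DA, Srivastava N (2012) Twice-Ramanujan sparsifiers. SIAM Journal on Computing 41:1704–1721

Bourgain J, Tzafriri L (1987) Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. Israel Journal of Mathematics 57:137–224

Butucea C, Ndaoud M, Stepanova NA, Tsybakov AB (2018) Variable selection with Hamming loss. The Annals of Statistics 46:1837–1875

Castro RM (2014) Adaptive sensing performance lower bounds for sparse signal detection and support estimation. Bernoulli 20:2217–2246

Chernoff H (1959) Sequential design of experiments. The Annals of Mathematical Statistics 30:755–770

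Dwork C, Naor M, Pitassi T, Rothblum GN (2010) Differential privacy under continual observation. In: Proceedings of the 42nd ACM Symposium on Theory of Computing, pp 715–724

Gao M, Aragam B (2025) Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990

Jacroux M (1983) Some minimum variance block designs for estimating treatment differences. Journal of the Royal Statistical Society: Series B 45:70–76

Karnin Z (2016) Verification based solution for structured MAB problems. In: Advances in Neural Information Processing Systems 29

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. Journal of Machine Learning Research 17(1):1–42

Ledoux M, Talagrand M (1991) Probability in Banach Spaces. Springer

Ma P, Mahoney MW, Yu B (2015) A statistical perspective on algorithmic leveraging. Journal of Machine Learning Research 16:861–911

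Maiti A, Xu Y, Jamieson K (2026) On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663

Malloy ML, Nowak RD (2014) Sequential testing for sparse recovery. IEEE Transactions on Information Theory 60:7862–7873

Matoušek J, Nikolov A, Talwar K (2020) Factorization norms and hereditary discrepancy. International Mathematics Research Notices 2020:751–780

Ochoa Rivera E, Tewari A (2024) Optimal thresholding linear bandit. arXiv:2402.09467

Pukelsheim F (2006) Optimal Design of Experiments. Society for Industrial and Applied Mathematics

Roy S, Tewari A, Zhu Z (2023) Understanding best subset selection: a tale of two c(omplex)ities. arXiv:2301.06259

Singh R, Stufken J (2023) Subdata selection with a large number of variables. The New England Journal of Statistics in Data Science 1:426–438

Wainwright MJ (2009) Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. IEEE Transactions on Information Theory 55:5728–5741

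Wang H, Yang M, Stufken J (2019) Information-based optimal subdata selection for big data linear regression. Journal of the American Statistical Association 114:393–405

Wang Y, Yu AW, Singh A (2017) On computationally tractable selection of experiments in measurement-constrained regression models. Journal of Machine Learning Research 18(143):1–41

Yang M, Zheng W, Stufken J, Chang MC, Tian T, Wang X (2026) Nearly optimal subdata selection. arXiv:2604.23930

Yu J, Wang H (2022) Subdata selection algorithm for linear model discrimination. Statistical Papers 63:1883–1906
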